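# Weight Decay and Repeated Condensation: An Exponential Lower Bound on the Number of Training Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer ReLU networks trained with weight decay from large initialization have been described as passing through three stages: they fit the data, their amplitudes shrink, and their neurons condense. We show that the last two stages can recur exponentially often. We construct $n=65N+20$ univariate samples on which gradient flow alternates $2^N$ times between condensed plateaus of low and high amplitude. The initialization is Gaussian and lies in the neural tangent kernel regime, and the probability of this behavior tends to one as the width grows. The plateaus can be made arbitrarily long and flat. Between low and high plateaus, the total amplitude and the prediction at a test input change by an arbitrarily large factor, and the dominant direction changes. The plateaus approximate stationary points with distinct objective values. No set of $n$ samples admits more than $2^{8n}$ such values, so the order $2^{\Theta(n)}$ is optimal.

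## 1 Introduction

A wide network often ends up using only a few distinct features, because the input weights of many neurons align. This phenomenon, called condensation, was first studied under small initialization (Maennel et al., 2018; Luo et al., 2021).

Xu et al. (2026) explain how weight decay produces condensation under large initialization. For univariate two-layer ReLU networks, they divide training into rapid fitting, amplitude compression, and condensation. Their theorem on fitting holds for any distinct inputs. Their account of the last stage is conditional: it requires amplitudes that vary little at all later times, as they do in the experiments. It is natural to hope that this condition becomes automatic once the network has condensed and settled, or after a few further adjustments. That would give a three-stage theorem for all data.

We show that no such theorem holds, even if three is replaced by a polynomial in the sample size. A group of neurons that has almost vanished can return, carry nearly all of the amplitude, and vanish again. A fixed number of additional samples doubles the number of returns.

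**Main contributions.** For the model, objective and initialization of Xu et al. (2026), we construct data on which compression and condensed plateaus alternate $2^{\Omega(n)}$ times. The result holds for an open set of labels and assumes nothing about the trajectory. The data do not depend on the width. We also bound the number of stationary values of the objective by $2^{O(n)}$, uniformly in the width.

## 2 Related Work

**Weight decay after large initialization.** Lewkowycz and Gur-Ari (2020) describe the decay of the tangent kernel. Lyu et al. (2024) and Boursier et al. (2025) prove that an early fitting phase is followed by a phase of norm reduction. Kim (2026) studies the late dynamics and the threshold at which weight decay collapses the network to zero. The closest work is Xu et al. (2026), whose residual correlation field we use throughout.

**Plateaus and saddle-to-saddle dynamics.** Pesme and Flammarion (2023) identify the limiting jump process of diagonal linear networks with vanishing initialization, and bound its length by $2^d$ in dimension $d$. See also Berthier (2023) and the inverse scale space method of Burger et al. (2013). Our system (6) and its stepwise solution are a one-sided version of that process. Town et al. (2026) describe plateaus of ReLU networks on orthogonal data, again with vanishing initialization. Huang et al. (2026) construct exponentially many components of attracting minima, a property of the landscape rather than of one trajectory.

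**Exponentially long optimization paths.** Recursive doubling with separated scales goes back to Klee and Minty (1972). Exponential lower bounds are known for steepest descent in polyhedra (Morin et al., 2001), regularization paths (Gärtner et al., 2012; Mairal and Yu, 2012), and saddle escape times (Du et al., 2017). These constructions choose constraints, features or objectives freely in growing dimension. Here the input is one-dimensional, and training must produce the features from a random large initialization. We know of no earlier superpolynomial bound on the number of plateaus in this setting.

**Geometry of the residual field.** Williams et al. (2019) observed that training inputs can attract ReLU kinks. The field built in Section 3.5 is a dual certificate, a standard tool for studying sparse minimizers (see Del Grande et al., 2026).

## 3 Preliminaries

### 3.1 Basic notation

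Norms and inner products are Euclidean, $e_j$ is a coordinate vector, and $\mathbf 1$ is the all-ones vector. Inside norms and inner products, a function stands for its vector of values at the training inputs. The map $\Pi$ is the orthogonal projection of $\mathbb R^n$ onto the complement of the affine functions. Constants $C$ may change from line to line and never depend on the width.

### 3.2 Network and training objective

Let $\tilde x=(x,1)$, $v_k=(w_k,b_k)$ and $\Theta_k=(a_k,v_k)$. The network and the objective are
$$
f_\Theta(x)=\sum_{k=1}^m a_k\operatorname{ReLU}(v_k\cdot\tilde x),\qquad
\Phi(\Theta)=\frac1n\|f_\Theta-y\|^2+\frac\lambda2\|\Theta\|^2 .
$$
All parameters start as independent $\mathcal N(0,m^{-2\gamma})$ variables, with $0<\gamma<1/2$.

A *trajectory* is a locally absolutely continuous solution of $\dot\Theta=-\nabla\Phi$, where the derivative of ReLU at zero may be any measurable selection from $[0,1]$. Trajectories exist (Filippov, 1988), and our results apply to all of them. The chain rule holds almost everywhere, since the derivative of a preactivation vanishes almost everywhere on its zero set.

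### 3.3 Normalized dynamics

Divide $y$ by $n\lambda/2$, divide $\Theta$ by $\sqrt{n\lambda/2}$, and multiply time by $\lambda$. The objective becomes $\frac12\|z\|^2+\frac12\|\Theta\|^2$, where $z=y-f_\Theta$. The flow becomes
$$
\dot a_k=g_z(v_k)-a_k,\qquad
\dot v_k=a_k\sum_i z_i\chi_{ki}\tilde x_i-v_k,\qquad
g_z(v):=\sum_i z_i\operatorname{ReLU}(v\cdot\tilde x_i), \tag{1}
$$
where $\chi_{ki}$ is the selected derivative of ReLU. On the unit circle, $g_z$ is the residual correlation field of Xu et al. (2026), multiplied by $-2/\lambda$.

The initial variance is now $\varsigma^2=2m^{-2\gamma}/(n\lambda)$, so $\varsigma\to0$ and $m\varsigma^2\to\infty$. With $r_k=\|v_k\|$, equation (1) gives the known balance law
$$
a_k(t)^2-r_k(t)^2=e^{-2t}\big(a_k(0)^2-r_k(0)^2\big). \tag{2}
$$
We use these units everywhere except in the statement of Theorem 1.

### 3.4 Condensed plateaus

Neuron $k$ has *amplitude* $A_k=|a_k|r_k$, *signed direction* $(\operatorname{sgn}a_k,v_k/r_k)$ and *kink* $\kappa_k=-b_k/w_k$. Let $\mathcal A=\sum_kA_k$. Let $A^\iota$ be the total amplitude of the neurons whose signed direction is exactly $\iota$.

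Given a finite set $\mathcal D$ of signed directions, a time interval is an *$\eta$-plateau* if there are constants $\bar A^\iota\ge0$, not all zero, such that throughout the interval
$$
\sum_{\iota\in\mathcal D}|A^\iota(t)-\bar A^\iota|+\Big(\mathcal A(t)-\sum_{\iota\in\mathcal D}A^\iota(t)\Big)\le\eta\sum_{\iota\in\mathcal D}\bar A^\iota .
$$
Up to relative error $\eta$, the network then consists of groups with angular diameter zero and constant amplitude.

### 3.5 Training data

Choose *base points* $\bar x_0<\dots<\bar x_{p+1}$ in $[-\frac12,\frac12]$ and signs $\sigma_1,\dots,\sigma_p$. We call $\bar x_1,\dots,\bar x_p$ the *sites*. The $n=5(p+2)$ inputs form the clusters
$$
\bar x_j,\qquad \bar x_j\pm\ell,\qquad \bar x_j\pm(\ell+h)\qquad(0\le j\le p+1).
$$
Here $0<h\le\ell\le1/8$, and $4\ell$ is smaller than every gap between base points.

Put $\omega_j=\sqrt{1+\bar x_j^2}$. Each site has two signed directions $\iota=(j,\pm)$, with features
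$$
\phi_\iota(x)=\phi_j^\pm(x)=\sigma_j\operatorname{ReLU}\big(\pm(x-\bar x_j)\big)/\omega_j .
$$
These $2p$ signed directions form $\mathcal D$. The difference $\phi_j^+-\phi_j^-$ is affine. Let $\Psi$ be the matrix with columns $\Pi\phi_j^\pm$, and let $H=\Psi^\top\Psi$. The sites are distinct interior inputs, so $H\succ0$.

For $Y>0$ with $Yh\le1/2$, let $G$ be the continuous piecewise linear function with nodes at the inputs that vanishes outside clusters $1,\dots,p$ and satisfies
$$
G(\bar x_j)=\sigma_j\omega_j,\qquad G(\bar x_j\pm\ell)=\sigma_jYh,\qquad G(\bar x_j\pm(\ell+h))=0\qquad(1\le j\le p).
$$
The *critical label* $y_i^0$ is the jump of $G'$ at $x_i$.

Since $G$ has compact support, $y^0$ is orthogonal to the affine functions, and $G(\kappa)=\sum_iy^0_i\operatorname{ReLU}(\pm(x_i-\kappa))$ for either sign. Hence $g_{y^0}(v)=G(\kappa)/\sqrt{1+\kappa^2}$ for a unit vector $v$ with kink $\kappa$, and $g_{y^0}(v)=0$ when $w=0$. The slopes of $G$ next to site $j$ have magnitude $S_j=(\omega_j-Yh)/\ell\ge4$. Therefore
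$$
|g_{y^0}(v)|\le\|v\|,\qquad \langle y^0,\phi_\iota\rangle=1\quad(\iota\in\mathcal D). \tag{3}
$$
Our labels will be small perturbations of $y^0$.

## 4 Main results

**Theorem 1 (Exponentially many stages).** *Fix $\lambda>0$, $0<\gamma<1/2$, $0<\eta<1$ and an integer $N\ge3$. Let $n=65N+20$ and $t_m=\frac{1-2\gamma}{2\lambda}\log m$. The following objects exist and do not depend on $m$:*

- *$n$ distinct inputs in $(-1,1)$ and a nonempty open set $\mathcal Y\subset\mathbb R^n$ of labels;*
- *a set $\mathcal D$ of $26N+4$ signed directions, with a distinguished element $\iota_*$;*
- *a time $T$ and finitely many disjoint intervals $I_r\subset[0,T]$, each of length at least $1/(\eta\lambda)$, with total length at least $(1-\eta)T$;*
- *a subfamily $I^{\rm low}_1<I^{\rm high}_1<\dots<I^{\rm low}_{2^N}<I^{\rm high}_{2^N}$ of these intervals.*

*For each $y\in\mathcal Y$, with probability tending to one as $m\to\infty$, every trajectory has the following properties.*

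1. *Every interval $t_m+I_r$ is an $\eta$-plateau.*
2. *For all $i,i'$, all $t\in t_m+I_i^{\rm low}$ and all $t'\in t_m+I_{i'}^{\rm high}$,*
$$
\mathcal A(t)\le\eta\,\mathcal A(t'),\qquad |f_{\Theta(t)}(1)|\le\eta\,|f_{\Theta(t')}(1)|,
$$
$$
A^{\iota_*}(t)\le\eta\,\mathcal A(t),\qquad A^{\iota_*}(t')\ge(1-\eta)\mathcal A(t').
$$

For $\gamma\ge1/4$, Theorem 2 of Xu et al. (2026) applies to these data, so training begins with the usual rapid fit. Counting the initial compression, the network is then compressed onto a condensed plateau at least $2^N$ times.

At the center of $\mathcal Y$, the plateaus approximate stationary points with pairwise distinct values of $\Phi$. The next result shows that the exponent has the largest possible order for such a sequence.

**Proposition 2 (Number of stationary values).** *For any $n$ univariate samples and any $\lambda>0$, the stationary points of all widths together take at most $2^{8n}$ values of $\Phi$.*

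Appendix D proves both results. Theorem 1 rests on the three steps below.

### 4.1 Step I: Capture of neurons

We avoid describing the passage out of the kernel regime. The steep sides of $G$, of width $h$, act as one-way barriers for kinks. For small $h$, the shrinking network loses the ability to fit them while a positive fraction of the neurons still lies near each site.

**Theorem 3 (Reduction to group amplitudes).** *Fix the base points, the signs and $\ell$. There are constants $Y,h,\delta_0,C>0$ and $T_0$ with the following property. Let $\|y-y^0\|\le\delta_0$, $t_*=\frac12\log(m\varsigma^2)+T_0$ and $\tau=2(t-t_*)$. With probability tending to one, every trajectory admits numbers $\mu_\iota\in[1/C,C]$ and a curve $\xi(\tau)\in\mathbb R^n$ with $\xi(0)=0$ such that, for $\tau\ge0$,*
$$
P_\iota:=\mu_\iota e^{\langle\phi_\iota,\xi\rangle},\qquad
\Big\|\frac{d\xi}{d\tau}-\Big(y-y^0-\sum_\iota P_\iota\phi_\iota\Big)\Big\|\le Ce^{-\tau/10}, \tag{4}
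$$
$$
\sum_\iota|A^\iota-P_\iota|+\Big(\mathcal A-\sum_\iota A^\iota\Big)\le Ce^{-\tau/10}. \tag{5}
$$

Appendix A contains the proof.

### 4.2 Step II: Formation of plateaus

Suppose that at the critical labels all groups decay like $1/\tau$, except those at site 1, which decay like $\tau^{-1-D^0}$. A label perturbation of size $\delta$ becomes relevant at $\tau\approx1/\delta$. By then site 1 is smaller than the others by a factor $\delta^{D^0}$. Weight decay has thus created a small initialization for this site.

From then on, site $j$ has amplitude of order $\delta^{1+D_j}$. We call $D_j$ its *deficit*. Given $c\in\mathbb R^p$ and $D^0>0$, an *itinerary* is a pair $\alpha,D:[0,\infty)\to\mathbb R^p$ satisfying
$$
D'=H(\alpha-c),\qquad D(0)=D^0e_1,\qquad \alpha\ge0,\quad D\ge0,\quad \alpha_jD_j=0. \tag{6}
$$
Here $D$ is continuous, and $\alpha$ is constant on each of finitely many maximal intervals, called *pieces*. We also require that $D_j'\ne0$ on every piece where $\alpha_j=0$.

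A *splitting* of a pair $(\alpha,c)$ distributes each amplitude between the two orientations. It consists of numbers $\alpha_j^\pm\ge0$ with $\alpha_j^++\alpha_j^-=\alpha_j$, both positive when $\alpha_j>0$, such that
$$
\sum_\iota\alpha_\iota\phi_\iota-\sum_jc_j\phi_j^+=\Psi(\alpha-c). \tag{7}
$$

**Theorem 4 (Plateaus along an itinerary).** *Let $(\alpha,D)$ be an itinerary with successive values $\alpha^1,\alpha^2,\dots$. Suppose that $B=H^{-1}(\mathbf 1+D^0e_1)$ has $B_1=0$ and $B_j>0$ for $j\ge2$. Suppose also that $(B,0)$ and every $(\alpha^r,c)$ admit splittings. Let*
$$
\Big\|y-y^0-\delta\sum_jc_j\phi_j^+\Big\|<\delta^2, \tag{8}
$$
*and let $J$ be a compact interval in the interior of piece $r$. For every solution of (4) with $\xi(0)=0$ there is a splitting $(\bar\alpha_\iota)$ of $(\alpha^r,c)$ such that, as $\delta\to0$,*
$$
P_\iota(\tau)=\delta\bar\alpha_\iota+o(\delta)\qquad\text{for }\ \tau=\frac1\delta-1+\frac{\log(1/\delta)}{\delta}\,s,\quad s\in J .
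$$
*The error is uniform in $s$, in $y$, in $\mu\in[1/C,C]^{\mathcal D}$ and in the solution.*

Appendix B contains the proof.

### 4.3 Step III: Doubling the number of returns

It remains to find a long itinerary, although $H$ must be a Gram matrix of univariate ReLUs. We arrange the sites in short runs separated by long gaps. In the limit, each run drives the next without being affected by it. Four runs, with 13 sites in total, turn each incoming pulse into two.

**Theorem 5 (An exponentially long itinerary).** *Let $N\ge3$ and $p=13N+2$. There is $C=C(N)$ such that, for every sufficiently small $\varepsilon$, one can choose base points, signs and $\ell$ with the following property. For every $h\in(0,\ell]$ there are $c$, $D^0$ and an itinerary that satisfy the hypotheses of Theorem 4, and:*

1. *On every piece, $\alpha_3\ge1$ and $\alpha_j\le C$ for $j<p$, and every splitting has $\alpha_p^-\le C$.*
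2. *There are $2^{N+1}$ pieces, in increasing order, on which alternately $\alpha_p=0$ and $\alpha_p\ge1/(C\varepsilon)$.*

Appendix C contains the proof.

## 5 Discussion

Theorem 1 does not contradict the conditional results of Xu et al. (2026). It shows that permanent amplitude stability cannot be inferred from any prescribed duration or accuracy of observed stability, even after condensation. Increasing the width does not help, since it only delays the whole sequence by $t_m$.

The construction is a worst case. Its inputs have several very different spacings, and we give no explicit bound on the required width. Its labels lie near the threshold at which the zero network becomes optimal, so the late plateaus fit the data poorly. Its groups condense at activation boundaries, whereas the contraction theorem of Xu et al. concerns smooth extrema. We do not know whether exponential recurrence is possible with equally spaced inputs, with small training loss, or with smooth extrema only. We have not optimized the constants $1/65$ and $8$ in the exponents.

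## 6 Conclusion

Under weight decay, an arbitrarily wide univariate ReLU network can pass from a random large initialization through exponentially many condensed states. The worst-case number of stationary levels approached along the way is $2^{\Theta(n)}$. Any theory with a bounded, or even polynomial, number of stages must therefore restrict the data or the strength of weight decay.

## References

- R. Berthier. Incremental learning in diagonal linear networks. *JMLR*, 2023.
- E. Boursier, S. Pesme, R.-A. Dragomir. A theoretical framework for grokking: interpolation followed by Riemannian norm minimisation. *NeurIPS*, 2025.
- M. Burger, M. Möller, M. Benning, S. Osher. An adaptive inverse scale space method for compressed sensing. *Math. Comp.*, 2013.
- L. Del Grande, C. Brune, M. Carioni. A dual certificate approach to sparsity in infinite-width shallow neural networks. arXiv:2603.17785, 2026.
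- S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.
- A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
- B. Gärtner, M. Jaggi, C. Maria. An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.*, 2012.
- L. Huang, L. Pang, T. Wang, J. Lin. Local attraction to every effective width in shallow ReLU regression. arXiv:2612.36301, 2026.
- T. Kim. Grokking on interpolation fibers: kernel tracking and weight-decay clocks in deep nonlinear networks. arXiv:2612.44264, 2026.
- V. Klee, G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, 1972.
- A. Lewkowycz, G. Gur-Ari. On the training dynamics of deep networks with $L_2$ regularization. *NeurIPS*, 2020.
- T. Luo, Z.-Q. J. Xu, Z. Ma, Y. Zhang. Phase diagram for two-layer ReLU neural networks at infinite-width limit. *JMLR*, 2021.
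- K. Lyu, J. Jin, Z. Li, S. S. Du, J. D. Lee, W. Hu. Dichotomy of early and late phase implicit biases can provably induce grokking. *ICLR*, 2024.
- H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.
- J. Mairal, B. Yu. Complexity analysis of the Lasso regularization path. *ICML*, 2012.
- T. L. Morin, N. Prabhu, Z. Zhang. Complexity of the gravitational method for linear programming. *J. Optim. Theory Appl.*, 2001.
- S. Pesme, N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. *NeurIPS*, 2023.
- J. Town, E. Boursier, B. Lewis, M. Englert, R. Lazić. Mildly overparameterized ReLU networks on orthogonal data: incremental learning and implicit bias. arXiv:2605.27097, 2026.
- F. Williams, M. Trager, C. Silva, D. Panozzo, D. Zorin, J. Bruna. Gradient dynamics of shallow univariate ReLU networks. *NeurIPS*, 2019.
- C. Xu, P. Lin, Z. Zhou, Z.-Q. J. Xu. Weight decay and neuron condensation: a three-stage analysis of two-layer ReLU networks. arXiv:2610.04533, 2026.

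## A Capture of neurons: proof of Theorem 3

### A.1 A priori bounds

Write $f=f_\Theta$, $W=\|\Theta\|^2$ and $\mathcal L=\frac12\|z\|^2$. Let $\nabla\mathcal L=-\dot\Theta-\Theta$ be the selected gradient. Homogeneity gives
$$
\dot{\mathcal L}=-\|\nabla\mathcal L\|^2+2\langle z,f\rangle,\qquad \dot W=4\langle z,f\rangle-2W. \tag{9}
$$
Since $\langle z,f\rangle=\langle z,y\rangle-\|z\|^2\le\|y\|^2/4$, we obtain
$$
\|z(t)\|\le\|y\|+e^{-2t}\|z(0)\|,\qquad W(t)\le e^{-2t}W(0)+\tfrac12\|y\|^2. \tag{10}
$$
Equation (9) also gives $\int_i^{i+1}\|\nabla\mathcal L\|^2\le(\|y\|+e^{-2i}\|z(0)\|)^2$. Applying Cauchy–Schwarz on each unit interval and summing yields
$$
\int_0^te^{s}\|\nabla\mathcal L\|\,ds\le5e^t\|y\|+5\|z(0)\|. \tag{11}
$$
At initialization, $W(0)/(m\varsigma^2)\to3$ in probability. Since $\mathbb E\|f_{\Theta(0)}\|^2=O(m\varsigma^4)$, we also have $\|z(0)\|/(\varsigma\sqrt m)\to0$ in probability.

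On cluster $j$, for $1\le j\le p$, the critical labels are
$$
\sigma_jY(1,-1,0,-1,1)+\sigma_jS_j(0,1,-2,1,0).
$$
Let $Yd\in\mathbb R^n$ collect the first terms, and take $\delta_0\le1$. Then $\|y-Yd\|\le C_0:=1+4\sqrt p/\ell$. Fix
$$
Y=3+4\sqrt n\,(C_0+1),\qquad C_1=C_0+Y\sqrt n .
$$
Thus $\|y\|\le C_1$, and none of $C_0,Y,C_1$ depends on $h$.

### A.2 Neurons remain near every site

Fix $\iota=(j,\pm)$. Let $\Theta^\circ=(\sigma_j,v^\circ)$, where $v^\circ$ is the unit vector with $\pm w>0$ and kink $\bar x_j-\ell/2$. Choose $r_0>0$ so that the ball of radius $2r_0$ about $\Theta^\circ$ lies in
$$
\{\sigma_ja>1/2,\ \ \|(a,v)\|<3,\ \ \pm w>0,\ \ \kappa\in(\bar x_j-\ell,\bar x_j)\}.
$$
Call $k$ a *reference neuron* if $\|\Theta_k(0)/\varsigma-\Theta^\circ\|<r_0$. With probability tending to one there are at least $p_0m$ of them. The constants $r_0,p_0>0$ do not depend on $h$, and we choose them to work for every $\iota$.

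Put $\rho(t)=m\varsigma^2e^{-2t}$ and $Z_k=e^t\Theta_k/\varsigma$. As long as every reference $Z_k$ stays in the larger ball, these neurons share the vector $M=\sum_iz_i\chi_{ki}\tilde x_i$. During that time,
$$
\|\dot Z_k\|\le3\|M\|,\qquad \|\nabla\mathcal L\|^2\ge\sum_{k\text{ reference}}a_k^2\|M\|^2\ge\tfrac14p_0\rho\|M\|^2 .
$$
By (11),
$$
\|Z_k(t)-Z_k(0)\|\le \frac{30}{\sqrt{p_0}}\Big(\frac{C_1}{\sqrt{\rho(t)}}+\frac{\|z(0)\|}{\varsigma\sqrt m}\Big).
$$
Choose $\rho_1$ with $30C_1/\sqrt{p_0\rho_1}\le r_0/2$, and define $t_1$ by $\rho(t_1)=\rho_1$. With probability tending to one, no reference neuron leaves the larger ball by time $t_1$. Moreover, (10) gives
$$
W(t)\le W_1:=4\rho_1+C_1^2/2\qquad(t\ge t_1).
$$
The constant $W_1$ does not depend on $h$ either.

### A.3 The barriers

Now fix $h=\min\{\ell,\,1/(2Y),\,1/(4YpW_1)\}$. The Lipschitz constant of $f$ is at most $W/2$, so $|\langle d,f\rangle|\le phW_1$ for $t\ge t_1$. By (10), with probability tending to one, $\|z\|^2\le\|y\|^2+1/2$ for all $t\ge t_1$. Hence
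$$
\|f\|^2\le2\langle y,f\rangle+\tfrac12\le2C_0\|f\|+1 .
$$
It follows that $\|f\|\le2C_0+1$ and $\|z-y^0\|\le2C_0+2$ for $t\ge t_1$.

Suppose a kink $\kappa\in[-1,1]$ is not at an input. By (1), $\dot\kappa=-(a/w)\sum_iz_i\chi_i(1+\kappa x_i)$. For either sign of $w$, the representations of $G$ in Section 3.5 turn this into
$$
\dot\kappa=\frac a{|w|}\Big[(1+\kappa^2)G'(\kappa)-\kappa G(\kappa)+E\Big],\qquad |E|\le2\sqrt n\,\|z-y^0\|. \tag{12}
$$
On the two intervals of length $h$ in cluster $j$, we have $|G'|=Y>|\kappa G|+|E|$. There the velocity points toward $\bar x_j$ whenever $\sigma_ja>0$. Thus, after $t_1$, such a kink cannot leave $[\bar x_j-\ell,\bar x_j+\ell]$ as long as $a$ and $r$ remain nonzero.

### A.4 The output becomes small

By (3), $\langle y^0,f\rangle\le W/2$. Equation (9) gives
$$
\dot W\le4\langle y^0,f\rangle-2W-2\|f\|^2+2\delta_0^2 .
$$
Either $\langle y^0,f\rangle\le W/4$ or $\|f\|\ge W/(4\|y^0\|)$. Therefore
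$$
\dot W\le-\min\Big\{W,\frac{W^2}{8\|y^0\|^2}\Big\}+2\delta_0^2 .
$$
Since $W(t_1)\le W_1$ and $\|f\|\le\sqrt n\,W$, we can fix $T_1$ and $\delta_0$, independently of $m$, so that
$$
2\sqrt n\,\|z-y^0\|\le\min\{1/100,\ Yh/2\}\qquad\text{for }t\ge t_*:=t_1+T_1. \tag{13}
$$
The left side also bounds $|g_z-g_{y^0}|$ on the unit circle.

### A.5 Traps

The *trap* of $\iota=(j,\pm)$ is the set
$$
\{\sigma_ja>0,\ \ \pm w>0,\ \ |\kappa-\bar x_j|\le\ell,\ \ 1/2\le|a|/r\le2\}.
$$

**Every trap is occupied.** On $[t_1,t_*]$ we have $\|\dot\Theta_k\|\le C_2\|\Theta_k\|$ for a constant $C_2$. A reference neuron therefore has norm at least $\frac12\varsigma e^{-t_1-C_2T_1}$ on this interval.

The center $\Theta^\circ$ has $|a|=r$. Hence, with probability tending to one, a fixed positive fraction of all neurons are reference neurons for $\iota$ that also satisfy
$$
|a_k(0)^2-r_k(0)^2|\le\varsigma^2e^{-2C_2T_1}/8 .
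$$
By (2), these neurons have $|a_k^2-r_k^2|\le\|\Theta_k\|^2/2$ on $[t_1,t_*]$. In particular $a_k$ and $r_k$ do not vanish. By A.3, the neurons lie in the trap at time $t_*$. Their total squared norm is bounded below by a positive constant, because $m\varsigma^2e^{-2t_1}=\rho_1$.

**Inside a trap.** Let $t\ge t_*$. By (13), $\sigma_jg_z(v/r)\ge Yh/\sqrt2-Yh/2>0$. The ratio $\beta=|a|/r$ obeys
$$
\dot\beta=\sigma_jg_z(v/r)(1-\beta^2),
$$
so it moves toward 1. A nonzero neuron cannot vanish in finite time. Together with A.3, this makes the trap forward invariant. By (12) and $S_j\ge4$, the kink moves toward $\bar x_j$ with speed at least 1. It arrives within unit time and stays there.

**Outside the traps.** Here $2a\,g_{y^0}(v)\le\frac45(a^2+r^2)$. Indeed, if $ar\neq0$, then either $|g_{y^0}(v)|\le r/2$, or $a\,g_{y^0}(v)\le0$, or $|a|/r\notin[\frac12,2]$. With (13), we get
$$
\frac d{dt}\|\Theta_k\|^2=4a_kg_z(v_k)-2\|\Theta_k\|^2\le-\tfrac15\|\Theta_k\|^2 .
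$$

### A.6 The reduced equation

Let $t^{(k)}\in[t_*,\infty]$ be the first time at which neuron $k$ lies in a trap. For $t_*\le t\le t^{(k)}+1$, its squared norm is at most
$$
Ce^{-(t-t_*)/5}\|\Theta_k(t_*)\|^2. \tag{14}
$$
After time $t^{(k)}+1$ it has a fixed signed direction $\iota$, and
$$
\frac d{dt}(|a_k|\pm r_k)=\big(\pm\langle z,\phi_\iota\rangle-1\big)(|a_k|\pm r_k).
$$
In particular, $(|a_k|-r_k)^2$ continues to obey the bound (14).

For $t^{(k)}<\infty$, let $\pi_k$ be the solution on $[t_*,\infty)$ of
$$
\dot\pi_k=2\langle z-y^0,\phi_\iota\rangle\pi_k
$$
that equals $(|a_k|+r_k)^2/4$ after time $t^{(k)}+1$. This definition is consistent by (3). Since $|\dot\pi_k|\le\pi_k/50$, the bound (14) at time $t^{(k)}+1$ extends backward to $\pi_k$ on $[t_*,t^{(k)}+1]$. At later times, $A_k=\pi_k-(|a_k|-r_k)^2/4$.

Let $P_\iota$ be the sum of the $\pi_k$ belonging to trap $\iota$. Summing (14) over $k$ proves (5). The numbers $\mu_\iota=P_\iota|_{\tau=0}$ are bounded above by (14), and below because every trap is occupied at time $t_*$.

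Finally, set $\xi=\int_0^\tau(z-y^0)\,d\tau$. Then $P_\iota=\mu_\iota e^{\langle\phi_\iota,\xi\rangle}$. By (5), $f=\sum_\iota P_\iota\phi_\iota+O(e^{-\tau/10})$, which gives (4). ∎

## B Formation of plateaus: proof of Theorem 4

Write $\Lambda=\log(1/\delta)$. Constants in this appendix are independent of $\delta$, $\mu$ and the solution.

### B.1 An approximate solution

Take a splitting $(\alpha_\iota)$ of $(\alpha^r,c)$, and call $\iota$ *active* if $\alpha_\iota>0$. The function
$$
\xi\longmapsto\sum_{\iota\text{ active}}\Big(\mu_\iota e^{\langle\phi_\iota,\xi\rangle}-\alpha_\iota\langle\phi_\iota,\xi\rangle\Big)
$$
is coercive on the span of the active features, uniformly in $\mu$. Its minimizer $\xi^r$ on this span is therefore bounded.

Set $\bar\alpha_\iota=\mu_\iota e^{\langle\phi_\iota,\xi^r\rangle}$ for active $\iota$, and $\bar\alpha_\iota=0$ otherwise. Optimality gives $\sum\bar\alpha_\iota\phi_\iota=\sum\alpha_\iota\phi_\iota$. Applying $\Pi$ shows that $(\bar\alpha_\iota)$ is again a splitting. Define $\xi^0$ in the same way from $(B,0)$.

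With $s$ related to $\tau$ as in the theorem, put
$$
\hat\xi(\tau)=\begin{cases}
\xi^0-\log(1+\tau)\,\Psi B,&\tau<1/\delta-1,\\[2pt]
\xi^r-\Lambda\,\Psi\big(B+\int_0^s(\alpha-c)\big),&s\text{ in piece }r,
\end{cases}
$$
and $\hat P_\iota=\mu_\iota e^{\langle\phi_\iota,\hat\xi\rangle}$. The curve $\hat\xi$ has finitely many jumps, each of size $O(1)$. Between jumps, define its defect by
$$
R=\frac{d\hat\xi}{d\tau}-\Big(y-y^0-\sum_\iota\hat P_\iota\phi_\iota\Big).
$$
We show that $\int\|R\|\,d\tau=O(1)$ up to the end of $J$. We use the identity $\langle\phi_j^\pm,\Psi\,\cdot\,\rangle=(H\,\cdot\,)_j$.

**Initial interval.** For $\tau<1/\delta-1$, the active terms sum to $\Psi B/(1+\tau)$ by (7). They cancel $d\hat\xi/d\tau$. Hence $R=O(\delta)+O((1+\tau)^{-1-D^0})$, which has bounded integral on this interval.

**Later pieces.** On piece $r$, active indices have $D_j=0$ and $\hat P_\iota=\delta\bar\alpha_\iota$. Inactive indices have $\hat P_\iota=O(\delta e^{-\Lambda D_j(s)})$. By (7) and (8),
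$$
\|R\|\le\delta^2+C\delta\sum_{j\text{ inactive}}e^{-\Lambda D_j(s)} .
$$
Now $d\tau=\Lambda\,ds/\delta$, and $\int\Lambda e^{-\Lambda D_j}ds\le1/|D_j'|$ over the piece. The integral of $\|R\|$ is again bounded.

### B.2 Comparison

By (4),
$$
\frac12\frac d{d\tau}\|\xi-\hat\xi\|^2\le-\sum_\iota(P_\iota-\hat P_\iota)\log\frac{P_\iota}{\hat P_\iota}+\|\xi-\hat\xi\|\big(\|R\|+Ce^{-\tau/10}\big).
$$
Every term of the sum is nonnegative. Dropping the sum gives the first bound below, and integrating then gives the second:
$$
\|\xi-\hat\xi\|\le C,\qquad \int\sum_\iota(P_\iota-\hat P_\iota)\log\frac{P_\iota}{\hat P_\iota}\,d\tau\le C. \tag{15}
$$

Extend $J$ to the left by a fixed interval $J'$, staying in the interior of its piece. Define
$$
\mathcal E=\sum_{\iota\text{ active}}\Big(P_\iota-\hat P_\iota-\hat P_\iota\log\frac{P_\iota}{\hat P_\iota}\Big).
$$
Since $0\le x-1-\log x\le(x-1)\log x$, the bound (15) gives a time in $J'$ at which $\mathcal E\le C\delta/\Lambda$.

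On $J'\cup J$, the inactive deficits are at least some $D_{\min}\in(0,1]$. By (15), the inactive $P_\iota$ are $O(\delta^{1+D_{\min}})$. With $\Delta=\sum_{\text{active}}(P_\iota-\hat P_\iota)\phi_\iota$, equation (4) becomes
$$
\frac{d\xi}{d\tau}=-\delta\,\Psi(\alpha^r-c)-\Delta+O(\delta^{1+D_{\min}}).
$$
The first term is orthogonal to every active feature, since $D_j'=0$ at active sites. Therefore
$$
\frac{d\mathcal E}{d\tau}=\Big\langle\Delta,\frac{d\xi}{d\tau}\Big\rangle\le C\delta^{2+2D_{\min}} .
$$
Thus $\mathcal E\le C\delta/\Lambda+C\Lambda\delta^{1+2D_{\min}}=o(\delta)$ throughout $J$. Each active $\hat P_\iota$ is comparable to $\delta$, so $P_\iota/\hat P_\iota\to1$ uniformly. ∎

## C Doubling: proof of Theorem 5

In this appendix $N$ is fixed, limits are taken as $\varepsilon\to0$, and constants depend only on $N$.

### C.1 Placement of the sites

Sites have three types. A *wire* $\mathsf W$ will always have $\alpha_j=0$. A *fulcrum* $\mathsf F$ will always have $\alpha_j>0$. A *switch* $\mathsf S$ may alternate.

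Let $\bar x_0=-1/2$. The remaining base points form runs numbered $0,\dots,4N$. Run 0 has types $\mathsf{SWF}$. It is followed by $N$ copies of the four runs
$$
\mathsf{WF},\qquad\mathsf{WSWF},\qquad\mathsf{WSWF},\qquad\mathsf{WSF}.
$$
The very last point is the endpoint $\bar x_{p+1}$ rather than a fulcrum, so $p=13N+2$.

Put $L=1/(4N+2)$ and $\nu=\varepsilon^{4N+1}$. The gap before each run is $L$. Gaps inside runs are $\varepsilon L$, except that the very last gap is $\nu\varepsilon L$. For small $\varepsilon$, all base points lie in $[-\frac12,\frac12]$. Take $\sigma_j=(-1)^{j-1}$ for $j\ge2$, and break the alternation by taking $\sigma_1=-1$.

### C.2 The inverse Gram matrix

Let $\Omega=\operatorname{diag}(\omega_j)$, and put
$$
\Gamma=5(\varepsilon L)^2\,\Omega^{-1}H^{-1}\Omega^{-1},\qquad \hat D=\frac{\Omega D}{5(\varepsilon L)^2}.
$$
The differential equation in (6) becomes
$$
\Omega^{-1}(\alpha-c)=\Gamma\hat D'. \tag{16}
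$$

Set $q_j=\varepsilon L/(\bar x_{j+1}-\bar x_j)\in\{\varepsilon,1,1/\nu\}$. Let $Q$ be the matrix with rows indexed by $0,\dots,p+1$ and columns
$$
Q_j=\sigma_j\big(q_{j-1}e_{j-1}-(q_{j-1}+q_j)e_j+q_je_{j+1}\big),\qquad1\le j\le p .
$$
Let $\Psi_0,H_0$ be the analogues of $\Psi,H$ when the inputs are just the base points. The vector $Q_j$ annihilates affine functions and measures the slope jump at site $j$. Thus $Q^\top\Psi_0=\varepsilon L\,\Omega^{-1}$, and consequently $Q=\varepsilon L\,\Psi_0H_0^{-1}\Omega^{-1}$.

For fixed $\varepsilon$, let $\ell\to0$. Uniformly in $h\le\ell$, we have $H\to5H_0$ and $\Gamma\to Q^\top Q$. The rows of $\Psi\Omega\Gamma$ at the base points tend to those of $\varepsilon LQ$. Rows 0 and 1 of $Q$ are bounded. We can therefore fix $\ell=\ell(\varepsilon)$ so that, for every $h\le\ell$,
$$
|\Gamma-Q^\top Q|\le\varepsilon^{4N+1}\ \text{entrywise},\qquad
\text{the rows of }\Psi\Omega\Gamma\text{ at }\bar x_0,\bar x_1\text{ are }O(\varepsilon). \tag{17}
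$$

The matrix $Q^\top Q$ is pentadiagonal. Its entries in positions $(j,j)$, $(j,j+1)$ and $(j,j+2)$ are
$$
q_{j-1}^2+(q_{j-1}+q_j)^2+q_j^2,\qquad q_j(q_{j-1}+2q_j+q_{j+1}),\qquad q_jq_{j+1}, \tag{18}
$$
except that the last two change sign when $j=1$.

### C.3 A triangular limit

Let $U$ be the set of wires and switches. We first solve (16) on $U$, with $\hat D=0$ at fulcrums and $\alpha=c=0$ at wires. For now, the constraints in (6) are imposed only at switches. Section C.6 restores the others.

Let $R(j)$ be the number of the run containing site $j$. Put $\nu_p=\nu$ and $\nu_j=1$ for $j<p$. Rescale by
$$
(\alpha_j,c_j)=\omega_j\varepsilon^{R(j)}\nu_j^{-1}(\tilde\alpha_j,\tilde c_j),\qquad \hat D_j=\varepsilon^{R(j)}\nu_j\tilde D_j .
$$
In particular, $\alpha_p=\omega_p\tilde\alpha_p/\varepsilon$. The equation on $U$ becomes
$$
\tilde\alpha-\tilde c=\tilde\Gamma\tilde D',\qquad \tilde\Gamma_{jl}=\varepsilon^{R(l)-R(j)}\nu_j\nu_l\,\Gamma_{jl}.
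$$
We take $\tilde D(0)=e_1$.

By (17) and (18), $\tilde\Gamma$ converges to a block lower triangular matrix with one block per run. The only nonzero entries outside the blocks equal 1. They link the first site of each run to the last site of $U$ in the preceding run.

Define the *output* of a run as $\tilde D'$ at its last site in $U$. Its *input* $u$ is the output of the preceding run. In the limit, a run with block $\Gamma_b$ satisfies $\Gamma_b\tilde D'=\tilde\alpha-\tilde c-ue_1$. Write $\beta=\tilde\alpha-\tilde c$ at its switch. Inverting the blocks gives the following table.

| Run | Block $\Gamma_b$ | $\tilde D'$ at the switch | Output |
|---|---|---|---|
| $\mathsf{SWF}$ | $\begin{pmatrix}2&-3\\-3&6\end{pmatrix}$ | $2\beta$ | $\beta$ |
| $\mathsf{WF}$ | $(2)$ | no switch | $-u/2$ |
| $\mathsf{WSWF}$ | $\begin{pmatrix}2&3&1\\3&6&4\\1&4&6\end{pmatrix}$ | $(14u+11\beta)/4$ | $-(6u+5\beta)/4$ |
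| $\mathsf{WSF}$ | $\begin{pmatrix}2&3\\3&6\end{pmatrix}$ | $u+2\beta/3$ | $u+2\beta/3$ |
| last run | $\begin{pmatrix}2&1\\1&2\end{pmatrix}$ | $(u+2\beta)/3$ | $(u+2\beta)/3$ |

The limit system has at most one solution with bounded measurable $\tilde\alpha$. To see this, proceed run by run. For two solutions with the same input, the squared difference of the deficits at the switch has derivative equal to a positive multiple of
$$
(\tilde D^{(1)}-\tilde D^{(2)})(\tilde\alpha^{(1)}-\tilde\alpha^{(2)})\le0 .
$$

### C.4 One pulse becomes two

A step function on $[0,\infty)$ is a *train with $k$ pulses* if there are $k$ disjoint windows $[s_i,s_i+3T_i)$, with $T_i>0$, such that:

- it equals one common negative constant on all the *pulses* $[s_i,s_i+T_i)$;
- it vanishes on the *rests* $[s_i+T_i,s_i+3T_i)$;
- it is nonnegative outside the windows.

Take $\tilde c=1$ in run 0. Its output is $-1$ until time $1/2$ and $0$ afterwards, which is a train with one pulse.

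**Lemma 6 (Doubling).** *In the limit system, suppose the runs $\mathsf{WF},\mathsf{WSWF},\mathsf{WSWF},\mathsf{WSF}$ receive a train with $k$ pulses. Their switches can be given positive constants $\tilde c$ so that the final output is a train with $2k$ pulses. The last switch has $\tilde D>0$ in the interior of each output pulse, and $\tilde\alpha=\tilde c$ on each output rest. The same holds when the fourth run is the last run.*

*Proof.* Say a switch is *off* when $\tilde\alpha=0$, and *on* when $\tilde D=\tilde D'=0$. By the table, a $\mathsf{WSWF}$ run behaves as follows:
$$
\text{off: }\ \tilde D'=\frac{14u-11\tilde c}4,\ \ \text{output }\frac{5\tilde c-6u}4;\qquad
\text{on: }\ \tilde\alpha=\tilde c-\frac{14u}{11},\ \ \text{output }\frac u{11}.
$$
A $\mathsf{WSF}$ run has output $\tilde D'=u-2\tilde c/3$ when off. When on, it has output $0$ and $\tilde\alpha=\tilde c-3u/2$.

The $\mathsf{WF}$ run reverses the sign of the signal. By homogeneity, we may assume that it produces pulses of height 176. Give the three switches the constants $\tilde c=220$, $\tilde c=330$ and $2\tilde c/3=199/200$, in this order.

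Outside the windows the reversed signal is nonpositive. If the deficits are zero, all three switches stay on there, and the final output is zero.

Now consider a window of length $3T$, entered with zero deficits. We list successive values as (value; duration).

*First $\mathsf{WSWF}$ run.* Its deficit grows at rate 11 during the pulse and then falls at rate 605. Its output is
$$
(11;\ T),\quad(275;\ T/55),\quad\text{then }0 .
$$

*Second $\mathsf{WSWF}$ run.* It stays on for input 11. For input 275 it is off, and its deficit grows at rate 55 to the value $T$. The deficit then falls at rate $1815/2$. Its output is
$$
(1;\ T),\quad(0;\ T/55),\quad(825/2;\ 2T/1815),\quad\text{then }0 .
$$

*The $\mathsf{WSF}$ run.* During each of the two positive phases it is off and has positive output. After each, it outputs $-199/200$ until its deficit vanishes, and then outputs zero.

The first deficit is $T/200$, so the first new pulse lasts $T/199$. Its window fits into the zero phase, because $3/199<1/55$. The second deficit is less than $5T/11$, so the second new pulse lasts less than $T/2$. Its window ends before
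$$
T+T/55+2T/1815+3T/2<3T .
$$

All deficits have thus returned to zero by the end of the old window. On the new rests, the last switch is on with input zero, so $\tilde\alpha=\tilde c$. For the last run, take $2\tilde c=199/200$. Its deficit and output are then one third of those above. ∎

Applying Lemma 6 $N$ times, we obtain a final output with $2^N$ pulses.

### C.5 Return to positive $\varepsilon$

Eliminating the wires leaves the system $\tilde D'=\tilde M(\tilde\alpha-\tilde c)$ on the switches. Here $\tilde M$ is the corresponding principal submatrix of $\tilde\Gamma^{-1}$. It converges to a lower triangular matrix with positive diagonal. Undoing the diagonal rescaling gives a system $\hat D'=M(\alpha-c)$ with $M$ symmetric and positive definite, where $\Omega^{-1}$ has been absorbed into $\alpha$ and $c$.

**Existence.** At the start of a piece, let $Z=\{j:\hat D_j=0\}$. Minimize $(\alpha-c)^\top M(\alpha-c)$ over $\alpha\ge0$ supported in $Z$. The slope $M(\alpha-c)$ vanishes on the support and is nonnegative on $Z$. Keep this $\alpha$ until another deficit reaches zero.

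That deficit has negative slope, so the old $\alpha$ is feasible but not optimal for the new problem. The minimum therefore decreases strictly. It is determined by the support, so there are finitely many pieces.

For each possible support and each $j$ outside it, $\hat D'_j$ is a linear form in $c$. This form is nonzero, since the coefficient of $c_j$ is minus a Schur complement of $M$. Choose $\tilde c$ within $\varepsilon$ of the values in C.4 and outside the kernels of these finitely many forms. Then $\hat D_j'\ne0$ whenever $\alpha_j=0$.

**Convergence.** On a piece with support $I$, we have $\tilde\alpha_I=\tilde M_{II}^{-1}(\tilde M\tilde c)_I$. All principal submatrices of the limit of $\tilde M$ are invertible. Hence $\tilde\alpha$ and $\tilde D'$ are uniformly bounded on $U$.

Take any sequence $\varepsilon\to0$, with any admissible $h$. Along a subsequence, $\tilde D$ converges locally uniformly and $\tilde\alpha$ converges weak-$*$. The equation, the sign constraints and the identities $\int_0^s\tilde\alpha_j\tilde D_j=0$ pass to the limit. By uniqueness, the limit is the solution of C.4.

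For small $\varepsilon$, therefore, $\tilde D_p>0$ near the midpoint of each of the $2^N$ final pulses, and $\alpha_p=0$ there. The mean of $\tilde\alpha_p$ over each final rest is at least $1/C$. Each rest thus meets a piece with $\alpha_p\ge1/(C\varepsilon)$. This proves part 2.

### C.6 Wires and fulcrums

The vector $\hat D'$ is bounded. Add a constant $V=O(1)$ to its entries at the wires, so that they are all at least 1. On $U$, subtract $V\,\Omega\Gamma\mathbf 1_{\mathsf W}$ from $c$, where $\mathbf 1_{\mathsf W}$ is the indicator of the wires. Then (16) still holds on $U$ with the same $\alpha$. The deficits of the wires now increase strictly from zero.

At fulcrums, define $\alpha_j$ by (16). The corresponding rows of $\Gamma$ are bounded by (18), since fulcrums have $j\le p-2$. We can therefore choose the constants $c_j$ so that $1\le\alpha_j/\omega_j\le C$ on every piece.

Replacing $(\alpha(s),D(s))$ by $(\alpha(s/k),kD(s/k))$, for a suitable $k>0$, gives an itinerary with any prescribed $D^0>0$. It satisfies $\alpha_3\ge1$ and $\alpha_j\le C$ for $j<p$.

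### C.7 The initial deficit

Put $\zeta=\Omega(\mathbf 1+D^0e_1)$. Then $B$ is a positive multiple of $\Omega\Gamma\zeta$. By (18), the first three rows of $\Gamma$ converge to
$$
\begin{pmatrix}2&-3&-1\\-3&6&3\\-1&3&2\end{pmatrix},
$$
followed by zeros. The numbers $\omega_1,\omega_2,\omega_3$ have a common limit $\omega\ge1$.

Define $D^0$ by $(\Gamma\zeta)_1=0$. Then $D^0\to1$, and both $(\Gamma\zeta)_2$ and $(\Gamma\zeta)_3$ tend to $3\omega$. For $j\ge4$, row $j$ of $Q^\top Q$ is nonnegative, with diagonal entry at least 2. Hence, for small $\varepsilon$, we have $B_1=0$ and $(\Gamma\zeta)_j\ge1$ for all $j\ge2$.

### C.8 Splittings

Condition (7) is equivalent to
$$
\sum_j\frac{\alpha_j^-}{\omega_j}\,\sigma_j(x-\bar x_j)=K(x),\qquad K:=(I-\Pi)\sum_j(\alpha_j-c_j)\phi_j^+, \tag{19}
$$
where $K$ is affine. Every $\phi_j^+$ vanishes at $\bar x_0$ and $\bar x_1$. At these two points, therefore,
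$$
K=-\Psi(\alpha-c)=-\Psi\Omega\Gamma\hat D'=O(\varepsilon)
$$
by (17). The points are a distance $L$ apart, so both coefficients of $K$ are $O(\varepsilon)$.

Since $N\ge3$, sites $3,16,29$ are fulcrums. Their signs are $+,-,+$, and their positions converge to three distinct, equally spaced points. The limits of their functions $\sigma_j(x-\bar x_j)$ span the affine functions, and their combination with weights $\frac14,\frac12,\frac14$ is zero.

Give every other site with $\alpha_j>0$ a value $0<\alpha_j^-<\min\{\alpha_j,\varepsilon\}$. Then (19) can be solved with the three ratios $\alpha_j^-/\omega_j$ close to $\frac14,\frac12,\frac14$. As $\alpha_j/\omega_j\ge1$ at fulcrums, this is a splitting.

The same argument, with $\zeta$ in place of $\hat D'$, splits $(\Omega\Gamma\zeta,0)$ and hence $(B,0)$. Finally, comparing slopes in (19) shows that every splitting of $(\alpha^r,c)$ has $\alpha_p^-\le C$. This completes part 1. ∎

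## D Exponential lower and upper bounds

### D.1 Proof of Theorem 1

We choose the parameters in the following order.

1. Take $\varepsilon$ small in terms of $N$ and $\eta$. Theorem 5 supplies base points, signs and $\ell$.
2. Theorem 3 supplies $Y$ and $h$. This fixes $y^0$ and the $5(p+2)=65N+20$ inputs.
3. For this $h$, Theorem 5 supplies $c$ and an itinerary. Take $s_{\max}$ in the interior of the last piece. In the interior of each piece, choose a nondegenerate compact interval $J_r\subset[0,s_{\max}]$, so that the total length is at least $(1-\eta/2)s_{\max}$.
4. Take $\delta$ small, and let $\mathcal Y$ be the ball (8). For small $\delta$, it lies within distance $\delta_0$ of $y^0$.

None of these choices involves $m$. We work on the event of Theorem 3.

By Theorem 4 and (5), at the times corresponding to $J_r$ we have $A^\iota=\delta\bar\alpha_\iota+o(\delta)$, and the remaining amplitude is $o(\delta)$. Since $\sum_\iota\bar\alpha_\iota\ge1$, these times form an $\eta$-plateau for small $\delta$.

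Let $\iota_*=(p,+)$. Call the pieces in part 2 of Theorem 5 low or high according as $\alpha_p=0$ or not. On every plateau, $\mathcal A\ge\delta/2$, and the amplitude outside $\iota_*$ is at most $C\delta$, with $C=C(N)$. On low plateaus, $A^{\iota_*}=o(\delta)$. On high plateaus, $A^{\iota_*}\ge\delta\big(1/(C\varepsilon)-C\big)$.

Moreover, $|\phi_p^+(1)|\ge1/3$, and any neuron contributes at most $\sqrt2A_k$ to $|f_\Theta(1)|$. The four inequalities of the theorem follow when $\varepsilon$, and then $\delta$, are small.

In the original units, the value $s$ corresponds to the time
$$
t_m+\text{const}+\frac{1+s\log(1/\delta)}{2\lambda\delta},
$$
where the constant is independent of $m$ and $\delta$. Let $t_m+I_r$ and $t_m+T$ be the images of $J_r$ and $s_{\max}$. The claims about lengths hold for small $\delta$. Multiplying the labels by $n\lambda/2$ completes the proof. ∎

### D.2 The plateaus approximate distinct stationary levels

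Let $y$ be the center of the ball (8). Consider a network with $|a_k|=r_k$ whose group amplitudes are $\delta\bar\alpha_\iota$. By (7), its residual is $z=y^0-\delta\Psi(\alpha^r-c)$.

Every active feature then has $\langle z,\phi_\iota\rangle=1$, so $\dot a_k=\dot r_k=0$. For small $\delta$, the one-sided velocities (12) at an occupied site have opposite signs. Some selection $\chi\in[0,1]$ therefore makes the kink stationary too.

By (3), the squared norm of this network is $2\langle y^0,f\rangle$. Its objective is thus a constant independent of $r$, plus
$$
\tfrac12\delta^2(\alpha^r-c)^\top H(\alpha^r-c).
$$
By (6), $\alpha^{r+1}$ is the unique minimizer of this quadratic among nonnegative vectors supported where $D$ vanishes at the start of piece $r+1$. The vector $\alpha^r\ne\alpha^{r+1}$ is feasible for that problem. Hence the stationary values decrease strictly with $r$.

### D.3 Proof of Proposition 2

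At a stationary point, (1) gives $a_k=g_z(v_k)$ and $v_k=a_kM_k$, where $M_k=\sum_iz_i\chi_{ki}\tilde x_i$. Since $M_k\cdot v_k=g_z(v_k)$, it follows that $|a_k|=r_k$ and $\langle z,f_\Theta\rangle=\frac12\|\Theta\|^2$.

The unit circle consists of at most $2n$ activation boundaries and at most $2n$ open arcs between them. Call these sets *strata*. For a nonzero neuron $k$ and every unit vector $u$ in its stratum,
$$
\operatorname{sgn}(a_k)\,g_z(u)=u\cdot v_k/r_k\le1 .
$$
The *pattern* of a stationary point is the set of pairs (stratum, sign of $a_k$) occupied by its nonzero neurons. There are at most $2^{8n}$ patterns.

Suppose $\Theta$ and $\Theta'$ are stationary points of any widths with the same pattern. The last inequality gives $\langle z,f_{\Theta'}\rangle\le\frac12\|\Theta'\|^2$. By convexity of the squared norm,
$$
\Phi(\Theta')-\Phi(\Theta)\ge\langle z,f_\Theta-f_{\Theta'}\rangle+\tfrac12\|\Theta'\|^2-\tfrac12\|\Theta\|^2\ge0 .
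$$
Exchanging $\Theta$ and $\Theta'$ gives equality. The pattern therefore determines the value of $\Phi$. ∎
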